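# On the Ergodicity of the Shuffled Cyclic Method: A Short Proof

Claude

*Autonomous unpublished manuscript*

A short proof is given of Mezei's theorem that shuffled cyclic selection of the particle in the Metropolis method is ergodic whenever random selection is. As in the original, moves are reversible, and ergodicity means that any configuration can be reached from any other, possibly inside a cycle. The proof retraces one cycle and makes no distinction between accepted and rejected moves. A separate argument gives a positive-probability version for almost every starting point, assuming detailed balance with respect to a probability distribution.

## 1. INTRODUCTION

This paper concerns two rules for choosing the particle in a single-particle move Monte Carlo calculation. The random method draws a particle afresh at every step. The shuffled cyclic method works in cycles, each of which takes all $N$ particles in a new random order. Mezei, who introduced the second rule, proved that it can reach every configuration if the first can [1, Theorem 1]. His proof is an induction with three cases, which depend on the particles still available and on whether their perturbations can be rejected. We know of no later proof.

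Related results concern a fixed order of the particles and need further hypotheses. Brügge, Fischer and Igel [2] treat binary variables and modify the acceptance rule at ties. Kwon, Jones and Qin [3] compare spectral gaps under a contraction condition on each update.

The proof given here rests on one observation: a cycle followed by its mirror image passes twice through each of its configurations, and any given particle is available at one of the two passages. The idea of undoing moves comes from the third case of Mezei's proof. The forward-and-backward sweep is also a familiar device [4, Section 2b]. What we add is their use in a single step that replaces all three cases.

Section 2 fixes the definitions. Section 3 gives the proof, followed by two complements on which it does not depend. Section 4 compares it with the original, and Section 5 discusses the limits of the theorem.

As in [1], a perturbation is an attempted move. A *step* is a perturbation together with its outcome, accepted or not.

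## 2. THE DEFINITION OF THE TWO METHODS

The set of configurations may be finite, countable or continuous. Write $X\xrightarrow{i}Y$ if a perturbation of particle $i$ at $X$ can result in $Y$. A rejection is a step with $Y=X$. Every perturbation has some outcome, so any particle can take a step from any configuration.

The only other property needed is that steps are reversible:

$$X\xrightarrow{i}Y\quad\text{implies}\quad Y\xrightarrow{i}X.\tag{1}$$

This holds for the Metropolis method on the configurations of nonzero Boltzmann weight. Indeed, the proposals are symmetric, the acceptance probabilities are positive, and a rejection is its own reverse. The proof in [1] also uses (1), when it cancels forced moves.

A *run* is a finite sequence of consecutive steps. The random method can realize any run. The shuffled cyclic method can realize the *shuffled runs*, which consist of successive cycles of $N$ steps with each particle perturbed once per cycle. The last cycle may be unfinished. A particle is *available* if it has not yet been perturbed in the current cycle, and any available particle can be selected next.

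A method is *ergodic* if, for any two configurations, it can realize a run from the first to the second. This is the property established in [1].

## 3. THE ERGODICITY OF THE SHUFFLED CYCLIC METHOD

### 3.1. The Main Theorem

**THEOREM 1 (Mezei).** *On any system satisfying* (1), *ergodicity of the random method implies ergodicity of the shuffled cyclic method.*

*Proof.* Fix a starting configuration. Since the random method is ergodic, it suffices to show that if a shuffled run reaches $Y$, and $Y\xrightarrow{i}Z$, then some shuffled run reaches $Z$.

Complete the cycle in which $Y$ is reached. Let $u$ and $v$ be its parts before and after $Y$, either of which may be empty. By (1), the next cycle can retrace this one:

$$\underbrace{X\overset{u}{\longrightarrow}Y\overset{v}{\longrightarrow}X'}_{\text{one cycle}}\qquad\underbrace{X'\overset{\bar v}{\longrightarrow}Y\overset{\bar u}{\longrightarrow}X}_{\text{the next cycle}},\tag{2}$$

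where a bar denotes reversal. Particle $i$ occurs only once in $uv$, so it is absent from $u$ or from $\bar v$. Stop the run after that part. It is then at $Y$ with $i$ available, and its next step can be $Y\xrightarrow{i}Z$. ∎

### 3.2. Ergodicity with Positive Probability

In a continuous space, an individual run usually has probability zero, both here and in [1]. A statement about probabilities therefore needs its own argument. The one below involves no retracing. It adapts the standard principle that, in equilibrium, probability cannot flow into a set unless it also flows out.

Let the Markov kernel $P_i$ describe a perturbation of particle $i$. Assume detailed balance with respect to a probability distribution $\pi$:

$$Q_i(F,G):=\int_F P_i(X,G)\,\pi(dX)=Q_i(G,F)\tag{3}$$

for all measurable $F$ and $G$. In particular, each $P_i$ preserves $\pi$. The random method uses fixed selection probabilities, and the shuffled cyclic method uses independent uniform permutations.

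Call a method *$\pi$-ergodic* if every set of positive measure is visited with positive probability from almost every starting point. The starting point counts as a visit.

**THEOREM 2.** *Under* (3), *$\pi$-ergodicity of the random method implies $\pi$-ergodicity of the shuffled cyclic method.*

*Proof.* Fix $G$ with $\pi(G)>0$. Let $D_A$ be the set of configurations from which the shuffled cyclic method almost surely never visits $G$, given that $A$ is the set of particles already perturbed in the current cycle. A finished cycle starts a new one, so $D_{\{1,\dots,N\}}=D_\emptyset$. We must show that $\pi(D_\emptyset)=0$.

Let $i\notin A$ and $B=A\cup\{i\}$. Particle $i$ is selected next with positive probability, so $P_i(X,D_B)=1$ for all $X\in D_A$. Hence

$$\pi(D_A)=Q_i(D_A,D_B)=Q_i(D_B,D_A)\le\pi(D_B).\tag{4}$$

Thus $\pi(D_A)$ increases with $A$, yet it has the same value at the empty set and at the full set. Equality must therefore hold in (4), which means that $P_i(X,D_A)=1$ for almost all $X\in D_B$.

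For a given $i$, every set of particles is such an $A$ or such a $B$. The union $D$ of all the $D_A$ therefore satisfies $P_i(X,D)=1$ for every $i$ and almost all $X\in D$. Since $\pi$ is stationary, the random method almost surely stays in $D$ forever, from almost every starting point in $D$. But $D$ is disjoint from $G$, so the hypothesis gives $\pi(D)=0$. ∎

### 3.3. The Ends of the Cycles

The construction (2) also determines what can be reached by complete cycles.

**THEOREM 3.** *Under* (1), *complete shuffled cycles can lead from $X$ to $Y$ if and only if there is a run from $X$ to $Y$ in which the numbers of perturbations of the $N$ particles all have the same parity.*

*Proof.* A sequence of complete cycles is itself such a run. Conversely, copy such a run step by step, applying (2) at the end of the shuffled run built so far. Each step is preceded either by nothing or by a detour $v\bar v$, which perturbs each particle twice or not at all. The resulting counts thus have a common parity. In a shuffled run they differ by at most one, so they are equal, and the last cycle is complete. ∎

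For example, suppose the random method is ergodic and each particle can be rejected at some configuration. A run from $X$ to $Y$ can be routed through these configurations, and extra rejections can be inserted to make every count even. Complete cycles then connect any two configurations.

## 4. COMPARISON OF THE TWO PROOFS OF THEOREM 1

The proof in [1] tries to hold the configuration fixed until the required particle becomes available. This forces it to distinguish whether

(a) the particle is available already;

(b) it is unavailable, and all the remaining perturbations of the cycle can be rejected;

(c) it is unavailable, and some moves are forced, so that these must be singled out, made, and cancelled at the start of the next cycle.

The proof in Section 3.1 lets the cycle finish in any way at all. It never asks whether a perturbation can be rejected, so there is no class of forced moves and no schedule of rejections and cancellations to arrange. All that is left of the three cases is the fact that one particle cannot lie in both parts of a cycle. No lemma or outside result is used, and no hypothesis is added.

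## 5. DISCUSSION

Theorem 1 follows from reversibility and from the fact that a cycle read backward is again a cycle. Reversibility cannot be omitted. If two particles on a ring of four sites each advance by one site when perturbed, the random method is ergodic. The shuffled cyclic method, started at $(0,0)$, never reaches $(2,0)$.

Nor can the conclusion be strengthened, without a further hypothesis, to one about complete cycles or correct averages. Take $N\ge3$ spins at infinite temperature, with every perturbation an accepted flip. This is the system cited in [1] against the fixed cyclic order. The random method is ergodic, but every shuffled cycle reverses all the spins, so only two configurations occur at the ends of cycles. The starting configuration recurs with frequency $1/(2N)$, whereas its equilibrium weight is $2^{-N}$. Theorems 1 and 2 are therefore statements about accessibility, and Theorem 3 says exactly when accessibility in the sense of Theorem 1 extends to the ends of cycles.
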